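\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Risk Convergence for Centered Kernel Ridge Regression with Large Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri on the empirical and prediction risks of centered kernel ridge regression (CKRR), for Gaussian data whose dimension is proportional to the training size. We compare CKRR with a linear ridge regression whose regularization parameter has a small imaginary part. In that problem, the leave-one-out residual of a sample is nearly a deterministic multiple of its dual coefficient. Testing this one relation against three variables gives the Mar\v{c}enko--Pastur equation and both risks. The proof deletes a single sample, needs no bias--variance decomposition, and quotes no limit theorem of random matrix theory. It covers general covariances, nonlinear targets and effective regularizations of either sign, and it requires no smoothness of the target.
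\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} ridge regression (KRR) fits a nonlinear function to data by penalized least squares in a feature space. Adding an unpenalized offset gives centered kernel ridge regression (CKRR). When the dimension $p$ is comparable to the number of samples $n$, inner-product kernels become essentially linear \cite{karoui}, and the performance of the method can be computed exactly. Elkhalil \emph{et al.} \cite[Theorem 1]{source} did this for Gaussian data and found deterministic equivalents of the empirical and prediction risks.

The proof in \cite{source} starts from the kernel linearization of \cite{karoui} and from known deterministic equivalents of resolvents, of the kind proved in \cite{hachem}. It then splits the risk into bias and variance. Most of the work goes into the bias, where two resolvents are multiplied by a response that depends nonlinearly on the data. This term is handled by deleting pairs of samples and applying the Poincar\'e--Nash inequality. Several later works treat related problems. In \cite[Section 4]{bmr}, the bias and variance of the minimum-norm kernel interpolant are derived from the theory of linear regression in \cite{hastie}. Kernel and linear predictors are shown to agree at a random test point in \cite{sahraee}, nonlinear responses in linear ridge regression are studied in \cite{patildu}, and a non-asymptotic theory of KRR is developed in \cite{ms}. Closest to our approach are works that reduce the prediction risk to statistics of a single resolvent, in the spirit of generalized cross-validation \cite{ghw,patilgcv}. This is done in \cite{jacot} under a Gaussian model for the features, in \cite{stark} for linear models, and in \cite{young} by comparison with a Gaussian surrogate.

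In this work, we prove the theorem of \cite{source} directly from the block inversion formula and textbook probability inequalities. Three choices keep the argument short.
\begin{enumerate}
\item We treat an arbitrary response from the outset. The nonlinear target, the noise and the offset are then covered by one formula, and the Mar\v{c}enko--Pastur equation comes from the special case of a linear response.
\item We work at one complex regularization parameter. There, the squared norm of the dual coefficients is the imaginary part of a bilinear form. No second sample is deleted, no product of resolvents is expanded, and no limit is differentiated.
\item We use the same formula to transfer the spectral gap from the data to the deterministic problem. This returns us to the real axis without any theorem on the location of eigenvalues.
\end{enumerate}
The kernel linearization is proved as well, by one estimate that serves both training and test points.

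The contribution is this arrangement; its ingredients are known. The leave-one-out identity is the one behind \cite{ghw}, and the shrinkage formula for the mean predictor appears in \cite{jacot}. Defining the deterministic parameter through an expected resolvent, instead of a fixed-point equation, follows \cite{llc}. The imaginary-part (Ward) identity and the style of our moment notation come from the literature on local laws \cite{ey}. The criterion that selects the real root is due to Silverstein and Choi \cite{sc}. Our kernel lemma adapts the fourth-moment argument of \cite{karoui}, and its auxiliary kernel is the correlation kernel used in \cite{krm}.

Section \ref{sec:background} recalls the estimator, Section \ref{sec:main} states the assumptions and the theorem, and Section \ref{sec:conclusion} concludes. Appendix A contains the whole proof. Appendix B checks that the hypotheses of \cite{source} imply ours.

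\emph{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $A^T$ is the transpose and $A^*$ the conjugate transpose. We write $A+t$ for $A+tI$ when $t$ is a scalar, and $\one$ for the all-ones vector. The symbols $\to_{prob.}$, $o_p$ and $O_p$ refer to convergence and boundedness in probability.

\section{Background on centered kernel ridge regression}\label{sec:background}

We observe $n$ independent samples
\[
x_i\sim\mathcal N(0,\Sigma),\qquad y_i=f(x_i)+\sigma\epsilon_i,
\]
where $\Sigma\in\mathbb R^{p\times p}$ is positive definite and $\epsilon_i\sim\mathcal N(0,1)$ is independent of $x_i$. Let $X=[x_1,\dots,x_n]^T$, $\bm y=(y_i)_i$, $\bm\epsilon=(\epsilon_i)_i$ and $P=I-\frac1n\one\one^T$. A kernel function $g$ defines $K=\{g(x_i^Tx_j/p)\}_{i,j}$ and $\bm\kappa(s)=\{g(x_i^Ts/p)\}_i$. For $\lambda>0$, the CKRR estimate is
\[
\widehat f_c(s)=\tfrac1n\one^T\bm y+\big(\bm\kappa(s)-\tfrac1nK\one\big)^TP\,(PKP+\lambda)^{-1}P\bm y .
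\]
With an independent test point $s\sim\mathcal N(0,\Sigma)$, its empirical and prediction risks are
\[
\mathcal R_{train}=\E_{\bm\epsilon}\,\frac1n\sum_{i=1}^n\big(\widehat f_c(x_i)-f(x_i)\big)^2,\qquad
\mathcal R_{test}=\E_{\bm\epsilon}\E_s\big(\widehat f_c(s)-f(s)\big)^2 .
\]

It is convenient to keep the offset as an unknown. Multiplying the equation $(PKP+\lambda)\bm\alpha=P\bm y$ by $\one^T$ gives $\one^T\bm\alpha=0$, after which the equation reads $P((K+\lambda)\bm\alpha-\bm y)=0$. It is therefore equivalent to the existence of a scalar $\alpha_0$ with
\begin{equation}\label{eq:system}
(K+\lambda)\bm\alpha+\alpha_0\one=\bm y,\qquad \one^T\bm\alpha=0 .
\end{equation}
Thus $PKP+\lambda$ is invertible exactly when \eqref{eq:system} has a unique solution. In that case $\alpha_0=\frac1n\one^T(\bm y-K\bm\alpha)$, and
\begin{equation}\label{eq:fit}
\widehat f_c(s)=\alpha_0+\bm\kappa(s)^T\bm\alpha,\qquad
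\big(\widehat f_c(x_i)-f(x_i)\big)_i=\sigma\bm\epsilon-\lambda\bm\alpha .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Technical assumptions}

The quantities $g$, $\lambda$ and $\sigma$ are fixed, while $p$, $\Sigma$ and $f$ depend on $n$.

\begin{assumption}[Growth rate]\label{as:growth}
$p/n\to c\in(0,\infty)$ and $\|\Sigma\|=O(1)$.
\end{assumption}

\begin{assumption}[Kernel function]\label{as:kernel}
The function $g$ is continuous, is $\mathcal C^3$ near $0$, and satisfies $|g(t)|\le Ce^{C|t|}$ for some constant $C$.
\end{assumption}

\begin{assumption}[Data generating function]\label{as:target}
For every $k$, $\E|f(x)|^k=O(1)$, where $x\sim\mathcal N(0,\Sigma)$.
\end{assumption}

\subsection{Limiting risk}

Put
\[
\tau=\tfrac1p\tr\Sigma,\qquad \nu=g(\tau)-g(0)-\tau g'(0),\qquad
\var_f=\var f(x),\qquad \beta=\Sigma^{-1}\E[xf(x)] .
\]
For $\im z>0$, the Stieltjes transform $m(z)$ is defined as the solution with positive imaginary part of
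\begin{equation}\label{eq:mp}
m=-\Big[cz-\frac1n\tr\Sigma(I+m\Sigma)^{-1}\Big]^{-1};
\end{equation}
see \cite{sc}. We also write $\gamma(m)=\frac{m^2}{n}\tr\Sigma^2(I+m\Sigma)^{-2}$. The following theorem is proved in Appendix A.

\begin{theorem}[Limiting risk; Elkhalil \emph{et al.} \cite{source}]\label{th:main}
Let Assumptions \ref{as:growth}--\ref{as:target} hold, let $g'(0)\ne0$, and set $z=-(\lambda+\nu)/g'(0)$. Suppose that, for some $\delta>0$ and with probability tending to one,
\begin{equation}\label{eq:gap}
\operatorname{dist}\big(z,\operatorname{spec}(XX^T/p)\big)\ge\delta .
\end{equation}
Then, for large $n$, the Stieltjes transform extends analytically to $z$, and its value $m_z$ is the only real solution of \eqref{eq:mp} with $\gamma(m)<1$. The estimate $\widehat f_c$ is defined with probability tending to one, and
\[
\mathcal R_{train}-\mathcal R^\infty_{train}\to_{prob.}0,\qquad
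\mathcal R_{test}-\mathcal R^\infty_{test}\to_{prob.}0,
\]
where
\begin{gather*}
\mathcal R^\infty_{train}=\Big(\frac{c\lambda m_z}{g'(0)}\Big)^2\mathcal L+\sigma^2-2\sigma^2\frac{c\lambda m_z}{g'(0)},\qquad
\mathcal R^\infty_{test}=\mathcal L-\sigma^2,\\
\mathcal L=\frac{\sigma^2+\var_f-m_z\,\beta^T\Sigma\big[(I+m_z\Sigma)^{-1}+(I+m_z\Sigma)^{-2}\big]\Sigma\beta}{1-\gamma(m_z)} .
\end{gather*}
\end{theorem}

\begin{remark}
For the smooth targets of \cite{source}, Gaussian integration by parts gives $\beta=\E[\nabla f(x)]$. The limits above are then exactly those of \cite[Theorem 1]{source}.
\end{remark}

\begin{remark}
Condition \eqref{eq:gap} is automatic when $z\le-\delta$. It also allows $z$ to be positive, whether below the spectrum, above it, or between two of its components. The kernel need not be positive definite, and the eigenvalues of $\Sigma$ need not be bounded below or have a limiting distribution.
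\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We derived the limiting risks of CKRR from one relation between a leave-one-out residual and a dual coefficient. This also explains the form of the answer. The target enters only through its variance and its best linear approximation, because the relation is only ever used to compute second moments. The link between the two risks, which \cite[Remark 1]{source} reads off the final formulas, is the squared modulus of the same relation.

\section*{Appendix A\\ Proof of Theorem \ref{th:main}}

For a random scalar, vector or matrix $A$, write $A\prec t_n$ if for every $k$ there is a $C_k$ such that $(\E\|A\|^k)^{1/k}\le t_n(\log n)^{C_k}$ for large $n$. By H\"older's inequality, such bounds can be multiplied. Write $A\approx B$ if $(\E\|A-B\|^2)^{1/2}\prec n^{-1/2}$. This relation is preserved by deterministic factors that are $\prec1$. We use two standard inequalities.

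\begin{itemize}
\item \emph{Gaussian moments} \cite[Theorem 5.10]{janson}. A real polynomial $Z$ of degree at most two in jointly Gaussian variables satisfies $(\E|Z|^k)^{1/k}\le(k-1)(\E Z^2)^{1/2}$ for $k\ge2$. Hence, if $x\sim\mathcal N(0,\Sigma)$ is independent of a vector $b\prec1$ and a matrix $A\prec1$, then
\begin{equation}\label{eq:gauss}
b^Tx\prec1,\qquad x^TAx-\tr\Sigma A\prec\sqrt n,\qquad x\prec\sqrt n .
\end{equation}
\item \emph{Efron--Stein} \cite[Theorem 3.1]{blm}. If $S$ is a symmetric function of $n$ i.i.d.\ samples and $S'$ does not depend on the first, then $\var S\le n\E|S-S'|^2$. Hence
\begin{equation}\label{eq:es}
S-S'\prec1/n\quad\Longrightarrow\quad S\approx S'\approx\E S\approx\E S' .
\end{equation}
\end{itemize}

\subsection*{A.1\quad Ridge regression with a complex parameter}

Note that $z$ is bounded, because $\tau$ is. Set
\[
\eta=\frac1{\log n},\qquad \zeta=cz+\mathrm i\eta,\qquad W=\frac1nXX^T,\qquad Q=(W-\zeta)^{-1},\qquad G=I-\frac1nX^TQX .
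\]
The matrices $Q$ and $G=-\zeta(\frac1nX^TX-\zeta)^{-1}$ are symmetric and have norm $O(1/\eta)\prec1$. From $Q-Q^*=2\mathrm i\eta\,Q^*Q$ and $WQ=I+\zeta Q$ we get, for real $\bm u$,
\begin{equation}\label{eq:ward}
\eta\|Q\bm u\|^2=\im\bm u^TQ\bm u,\qquad
\tfrac1n\|X^TQ\|^2=\|Q^*WQ\|\le\|Q\|\big(1+|\zeta|\|Q\|\big).
\end{equation}

A \emph{response} is a real function $v=v(x,\epsilon)$ of one sample, possibly depending on $n$, each of whose moments is $O(1)$. Let $\bm v=(v(x_i,\epsilon_i))_i$, and define
\[
\beta_v=\Sigma^{-1}\E[xv],\qquad v^\perp=v-\beta_v^Tx,\qquad \theta_v=\tfrac1nX^TQ\bm v .
\]
Then $\E[xv^\perp]=0$ and $\|\Sigma^{1/2}\beta_v\|^2\le\E v^2$. The vector $\theta_v$ is the ridge estimate, and $\theta_v\prec1$ by \eqref{eq:ward}. The prediction error of a vector $\theta\in\mathbb C^p$ is
\[
L_v(\theta)=\E_{x,\epsilon}|v-\theta^Tx|^2=\E(v^\perp)^2+\|\Sigma^{1/2}(\theta-\beta_v)\|^2 .
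\]
Finally, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma$ and put
\begin{equation}\label{eq:F}
F(t)=-t+\frac tn\tr\Sigma(\Sigma+t)^{-1}=-t+\frac1n\tr\Sigma-\frac1n\sum_j\frac{\mu_j^2}{\mu_j+t}.
\end{equation}
Equation \eqref{eq:mp} says that $F(1/m)=cz$, and we have $F'(1/m)=\gamma(m)-1$.

\begin{lemma}[Complex ridge regression]\label{lem:complex}
There is a deterministic $\omega$ with $\im\omega\le-\eta$ such that, for all responses $u$ and $v$,
\begin{align}
F(\omega)&\approx\zeta,\label{eq:a}\\
\tfrac1n\bm u^TQ\bm v&\approx\omega^{-1}\E[u^\perp v^\perp]+\beta_u^T\Sigma(\Sigma+\omega)^{-1}\beta_v,\label{eq:b}\\
L_v(\theta_v)&\approx|\omega|^2\,\tfrac1n\|Q\bm v\|^2.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: delete one sample.} Write $x=x_1$. A prime marks a quantity computed without the first sample, keeping the normalization $1/n$. Primed quantities obey the bounds above and are independent of $(x_1,\epsilon_1)$. Block inversion gives
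\[
Q=\begin{pmatrix}0&0\\0&Q'\end{pmatrix}+\frac{\bm h\bm h^T}{d},\qquad
\bm h=\begin{pmatrix}1\\-\frac1nQ'X'x\end{pmatrix},\qquad
d=-\zeta+\frac1nx^TG'x .
\]
By \eqref{eq:ward} for $Q'$, we have $\im d\le-\eta$, so $1/d\prec1$. Moreover $X^T\bm h=G'x$, and
\[
r_v:=\bm h^T\bm v=v_1-x^T\theta_v'
\]
is the leave-one-out residual. It is $\prec1$ by \eqref{eq:gauss}. The block formula now yields
\begin{equation}\label{eq:update}
(Q\bm v)_1=\frac{r_v}{d},\qquad
\bm u^TQ\bm v-\bm u'^TQ'\bm v'=\frac{r_ur_v}{d},\qquad
\theta_v-\theta_v'=\frac{r_v\,G'x}{nd},\qquad
G'-G=\frac{G'xx^TG'}{nd}.
\end{equation}
In particular, $\theta_v-\theta_v'\prec n^{-1/2}$.

\emph{Step 2: concentration.} Each of the statistics
\[
\tfrac1n\bm u^TQ\bm v,\qquad \tfrac1n\tr\Sigma G,\qquad L_v(\theta_v)
\]
differs from its primed version by $\prec1/n$. For the first two this is immediate from \eqref{eq:update}. For the third,
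\[
L_v(\theta_v)-L_v(\theta_v')=2\re\Big[\frac{r_v}{nd}\,(\theta_v'-\beta_v)^*\Sigma G'x\Big]+\|\Sigma^{1/2}(\theta_v-\theta_v')\|^2,
\]
and $(\theta_v'-\beta_v)^*\Sigma G'x\prec1$ by \eqref{eq:gauss}. By \eqref{eq:es}, each of the three statistics is $\approx$ its mean. So is $\frac1n\|Q\bm v\|^2$, by \eqref{eq:ward}. It therefore suffices to prove \eqref{eq:b} and \eqref{eq:c} in expectation.

Define
\begin{equation}\label{eq:omega}
\omega=\E d=-\zeta+\tfrac1n\tr\Sigma\,\E G' .
\end{equation}
Then $\omega\prec1$ and $\im\omega\le-\eta$, so $\omega^{-1}$ and $(\Sigma+\omega)^{-1}$ are also $\prec1$. By \eqref{eq:gauss} and the concentration of the trace, $d\approx-\zeta+\frac1n\tr\Sigma G'\approx\omega$. Since $r_v=d\,(Q\bm v)_1$ and $(Q\bm v)_1\prec1$, the Cauchy--Schwarz inequality gives the key relation
\begin{equation}\label{eq:key}
\boxed{\ \E[\phi\,r_v]\approx\omega\,\E[\phi\,(Q\bm v)_1]\quad\text{for every random variable }\phi\prec1 .\ }
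\end{equation}
The error bound depends on $\phi$ and $v$ only through bounds on their moments.

\emph{Step 3: three choices of $\phi$.} First take $\phi=e^Tx$, uniformly over real unit vectors $e$. By independence, $\E[xr_v]=\Sigma(\beta_v-\E\theta_v')$. By exchangeability, $\E[x(Q\bm v)_1]=\E\theta_v\approx\E\theta_v'$. Hence $\Sigma(\beta_v-\E\theta_v')\approx\omega\E\theta_v'$, that is,
\begin{equation}\label{eq:mean}
\E\theta_v'\approx(\Sigma+\omega)^{-1}\Sigma\beta_v .
\end{equation}
For the linear response $v=e^Tx$ we have $\beta_v=e$ and $\theta_v'=(I-G')e$. As \eqref{eq:mean} is again uniform in $e$, it gives $\E G'\approx\omega(\Sigma+\omega)^{-1}$ in operator norm. Substituting in \eqref{eq:omega} proves \eqref{eq:a}.

Next take $\phi=u_1=u(x_1,\epsilon_1)$. By exchangeability and \eqref{eq:mean},
\[
\omega\,\E\big[\tfrac1n\bm u^TQ\bm v\big]\approx\E[uv]-\beta_u^T\Sigma\,\E\theta_v'
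\approx\E[u^\perp v^\perp]+\omega\,\beta_u^T\Sigma(\Sigma+\omega)^{-1}\beta_v .
\]
This proves \eqref{eq:b}.

Last, take $\phi=\overline{r_v}+\overline{\omega(Q\bm v)_1}$. The real part of \eqref{eq:key} becomes $\E|r_v|^2\approx|\omega|^2\E|(Q\bm v)_1|^2$. The left side is $\E L_v(\theta_v')\approx\E L_v(\theta_v)$, and the right side is $|\omega|^2\E\frac1n\|Q\bm v\|^2$. This proves \eqref{eq:c}.
\end{proof}

\subsection*{A.2\quad Return to the real axis}

From now on we use \eqref{eq:gap}. Since $\zeta-\frac pnz\to0$, it gives a constant $C_0$ such that $\|Q\|\le C_0$ with probability tending to one.

\begin{lemma}[Identification of the limit]\label{lem:real}
The assertions about $m_z$ in Theorem \ref{th:main} hold. Both $m_z$ and $1/m_z$ are bounded, and $\omega-1/m_z\to0$. For every response $v$,
\begin{equation}\label{eq:Lv}
L_v(\theta_v)=\frac{\E(v^\perp)^2+\beta_v^T\Sigma(I+m_z\Sigma)^{-2}\beta_v}{1-\gamma(m_z)}+o_p(1),
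\end{equation}
and the fraction is bounded.
\end{lemma}

\begin{proof}
Let $D=-\im\omega/\eta\ge1$. Take imaginary parts in \eqref{eq:a} and \eqref{eq:b}, divide by $\eta$, and use \eqref{eq:ward}:
\begin{equation}\label{eq:imag}
D\Big(1-\frac1n\sum_j\frac{\mu_j^2}{|\mu_j+\omega|^2}\Big)\approx1,\qquad
\frac1n\|Q\bm v\|^2\approx D\Big(\frac{\E(v^\perp)^2}{|\omega|^2}+\|(\Sigma+\omega)^{-1}\Sigma^{1/2}\beta_v\|^2\Big).
\end{equation}

Now apply \eqref{eq:b} with $u=v=1$, and with $u=v=e_j^Tx/\sqrt{\mu_j}$, where $e_j$ is a unit eigenvector of $\Sigma$ for $\mu_j$. The right sides are $1/\omega$ and $1/(\mu_j+\omega)$. In both cases $\frac1n\|\bm u\|^2\to_{prob.}1$, so the left side has modulus at most $C_0+o_p(1)$. Since $j$ may depend on $n$, we conclude that
\begin{equation}\label{eq:poles}
|\omega|^{-1}=O(1),\qquad\max_j|\mu_j+\omega|^{-1}=O(1).
\end{equation}
Then \eqref{eq:F} and \eqref{eq:a} give $\omega=O(1)$. The second relation in \eqref{eq:imag}, with $v=1$, gives $D/|\omega|^2\le C_0^2+o(1)$. Thus $D=O(1)$ and $\im\omega=-\eta D\to0$.

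By \eqref{eq:poles}, the point $t_0=\re\omega$ stays at a fixed distance from $0$ and from the poles of $F$. So $F'$ and $F''$ are bounded on a disc of fixed radius around $t_0$. From \eqref{eq:a} and the first relation in \eqref{eq:imag},
\[
F(t_0)=cz+o(1),\qquad F'(t_0)=-1/D+o(1).
\]
As $D$ is bounded, the intermediate value theorem gives a real $t_*=t_0+o(1)$ with $F(t_*)=cz$. Put $m_z=1/t_*$. It solves \eqref{eq:mp}, and $1-\gamma(m_z)=-F'(t_*)=1/D+o(1)$. Combining \eqref{eq:c} with the second relation in \eqref{eq:imag}, and replacing $\omega$ by $t_*$ as \eqref{eq:poles} permits, proves \eqref{eq:Lv} and the boundedness of the fraction.

It remains to identify the root. Since $F'(t_*)<0$, the local analytic inverse of $F$ maps points just above $cz$ into the lower half-plane. Its reciprocal therefore has positive imaginary part there, so it continues the Stieltjes transform to $z$. If $t\ne t_*$ is another nonzero real root, then \eqref{eq:F} and Cauchy--Schwarz give
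\[
1=\frac1n\sum_j\frac{\mu_j^2}{(\mu_j+t)(\mu_j+t_*)}\le\sqrt{\gamma(1/t)\,\gamma(m_z)},
\]
so $\gamma(1/t)>1$.
\end{proof}

\subsection*{A.3\quad The nonlinear part of the kernel}

Let $T=\tr\Sigma^2$. Define
\[
\rho(x,\tilde x)=g\Big(\frac{x^T\tilde x}{p}\Big)-g(0)-\frac{g''(0)T}{2p^2}-g'(0)\frac{x^T\tilde x}{p},
\]
and the $n\times n$ matrices $R_{ij}=\rho(x_i,x_j)$ and $N_{ij}=\E_s[\rho(x_i,s)\rho(s,x_j)]$.

\begin{lemma}[Linearization]\label{lem:kernel}
$\|R-\nu\|=o_p(1)$ and $\|N\|=o_p(1/n)$.
\end{lemma}

\begin{proof}
For independent $x,\tilde x\sim\mathcal N(0,\Sigma)$, the variable $t=x^T\tilde x/p$ satisfies $t\prec n^{-1/2}$. Also $\E e^{kt}=\prod_j(1-k^2\mu_j^2/p^2)^{-1/2}\to1$ for each real $k$. By Assumption \ref{as:kernel}, the second-order Taylor remainder of $g$ at $0$ is $O(|t|^3e^{C|t|})$. Hence
\[
\rho(x,\tilde x)-\tfrac12g''(0)\big(t^2-T/p^2\big)\prec n^{-3/2},\qquad\rho(x,\tilde x)\prec n^{-1}.
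\]
For $i\ne j$, the Gaussian fourth-moment formula and \eqref{eq:gauss} give
\[
\E_s\big[((x_i^Ts)^2-T)((x_j^Ts)^2-T)\big]=2(x_i^T\Sigma x_j)^2+(x_i^T\Sigma x_i-T)(x_j^T\Sigma x_j-T)\prec n .
\]
So the two quadratic terms contribute $\prec n^{-3}$ to $N_{ij}$, and the terms containing a Taylor remainder contribute $\prec n^{-5/2}$. Thus $N_{ij}\prec n^{-5/2}$ for $i\ne j$, while $N_{ii}\prec n^{-2}$. It follows that $\E\|N\|^2\le\sum_{i,j}\E N_{ij}^2\prec n^{-3}$, which proves the second claim.

Let $M$ be $R$ with its diagonal set to zero, and expand
\[
\E\|M\|^4\le\E\tr M^4=\sum_{i,j,k,l}\E[M_{ij}M_{jk}M_{kl}M_{li}] .
\]
A term with four distinct indices equals $\E N_{ik}^2\prec n^{-5}$, by integrating out $x_j$ and $x_l$. The other $O(n^3)$ terms are each $\prec n^{-4}$. Hence $\E\|M\|^4\prec1/n$.

For the diagonal, \eqref{eq:gauss} and a union bound with fourth moments give $\max_i|x_i^Tx_i/p-\tau|=o_p(1)$. Since $g$ is uniformly continuous on compact sets and $T/p^2\to0$, we get $\max_i|R_{ii}-\nu|=o_p(1)$.
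\end{proof}

\subsection*{A.4\quad Evaluation of the two risks}

Adding a constant to $f$ adds the same constant to $\widehat f_c$, so we may assume $\E f(x)=0$. The response $y=f(x)+\sigma\epsilon$ has $\beta_y=\beta$ and $\E(y^\perp)^2=\sigma^2+\var_f-\beta^T\Sigma\beta$. Because
\[
1-(1+t)^{-2}=t\big[(1+t)^{-1}+(1+t)^{-2}\big],
\]
the fraction in \eqref{eq:Lv} equals $\mathcal L$ for $v=y$. The responses $1$ and $\epsilon$ are uncorrelated with $x$. Lemmas \ref{lem:complex} and \ref{lem:real} therefore give, with $\simeq$ denoting equality up to $o_p(1)$,
\begin{equation}\label{eq:five}
L_y(\theta_y)\simeq\mathcal L,\qquad
\frac{\|Q\bm y\|^2}{n}\simeq m_z^2\mathcal L,\qquad
\frac{\bm\epsilon^TQ\bm y}{n}\simeq\sigma m_z,\qquad
\frac{\one^TQ\bm y}{n}\simeq0,\qquad
\frac{\one^TQ\one}{n}\simeq m_z .
\end{equation}

\emph{The coefficients.} Set $\bm a=\frac npg'(0)\bm\alpha$. The constraint $\one^T\bm\alpha=0$ removes the constant part of the kernel, so \eqref{eq:system} becomes
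\begin{equation}\label{eq:perturbed}
(W-\zeta+\Delta)\bm a=\bm y-\alpha_0\one,\qquad\one^T\bm a=0,\qquad\text{where }\ \Delta=\zeta+\frac{p}{ng'(0)}(R+\lambda).
\end{equation}
By Lemma \ref{lem:kernel} and the definition of $z$, $\|\Delta\|=o_p(1)$. Hence $\widetilde Q=(W-\zeta+\Delta)^{-1}$ exists with probability tending to one, and $\|\widetilde Q-Q\|=o_p(1)$. By \eqref{eq:five}, $\frac1n\one^T\widetilde Q\one\simeq m_z$, which is bounded away from zero. So, with probability tending to one, the system has the unique solution
\[
\alpha_0=\frac{\one^T\widetilde Q\bm y}{\one^T\widetilde Q\one}=o_p(1),\qquad\bm a=\widetilde Q(\bm y-\alpha_0\one),
\]
and $\widehat f_c$ is defined. In particular $\|\bm a\|=O_p(\sqrt n)$, and \eqref{eq:perturbed} gives
\begin{equation}\label{eq:coef}
\bm a=Q(\bm y-\bm w),\qquad\bm w=\alpha_0\one+\Delta\bm a,\qquad\|\bm w\|=o_p(\sqrt n).
\end{equation}

\emph{The empirical risk.} By \eqref{eq:fit}, \eqref{eq:coef} and \eqref{eq:five},
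\begin{equation}\label{eq:train}
\frac1n\sum_i\big(\widehat f_c(x_i)-f(x_i)\big)^2\simeq\frac1n\Big\|\sigma\bm\epsilon-\frac{c\lambda}{g'(0)}Q\bm y\Big\|^2\simeq\mathcal R^\infty_{train}.
\end{equation}

\emph{The prediction risk.} By \eqref{eq:fit} and \eqref{eq:coef},
\[
\widehat f_c(s)-\theta_y^Ts=\alpha_0-\frac1ns^TX^TQ\bm w+\sum_{i=1}^n\alpha_i\,\rho(x_i,s).
\]
Each term on the right has mean square $o_p(1)$ with respect to $s$. For the second, use $\|X^TQ\|=O_p(\sqrt n)$, which follows from \eqref{eq:ward}. For the third, the mean square is $\bm\alpha^TN\bm\alpha$, and Lemma \ref{lem:kernel} applies. Therefore
\begin{equation}\label{eq:test}
\E_s\big(\widehat f_c(s)-f(s)\big)^2\simeq\E_s|\theta_y^Ts-f(s)|^2=L_y(\theta_y)-\sigma^2\simeq\mathcal R^\infty_{test}.
\end{equation}

\emph{Averaging over the noise.} Let $Z$ be the difference between the two ends of \eqref{eq:train} or of \eqref{eq:test}, and set $Z=0$ for those $X$ at which $\widehat f_c$ is undefined. Given $X$, it is a real polynomial of degree at most two in $\bm\epsilon$, so $\E_{\bm\epsilon}Z^4\le81(\E_{\bm\epsilon}Z^2)^2$. The Paley--Zygmund inequality, $\mathbb P(Y\ge\frac12\E Y)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$, applied to $Y=Z^2$ conditionally on $X$, gives
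\[
\mathbb P\big(\E_{\bm\epsilon}Z^2>2t\big)\le324\,\mathbb P(Z^2>t)\to0\qquad\text{for every }t>0 .
\]
Hence $\E_{\bm\epsilon}Z\to_{prob.}0$, and Theorem \ref{th:main} is proved.\hfill$\square$

\section*{Appendix B\\ Comparison with the hypotheses of \cite{source}}

This appendix is not used in the proof. It shows that Theorem \ref{th:main} contains \cite[Theorem 1]{source}. Assumption \ref{as:growth} is the same in both papers.

\emph{Kernel function.} In \cite{source}, $g$ is $\mathcal C^3$ near $0$, and $g'''(x_1^Tx_2/p)$ has finite moments. Since $x_1^Tx_2/p$ ranges over $\mathbb R$, this presupposes that $g'''$ exists on $\mathbb R$, as does the Taylor expansion used there. In particular $g$ is continuous. Fix one value of $p$. In an eigenbasis of $\Sigma$, the variable $x_1^Tx_2/p$ is $\mu_1\xi\tilde\xi/p$ plus an independent term, where $\xi,\tilde\xi$ are independent standard normal variables. The density of $\xi\tilde\xi$ is $K_0(|t|)/\pi$, with $K_0$ the modified Bessel function, and it dominates a positive multiple of $e^{-2|t|}$. By convolution, the density of $x_1^Tx_2/p$ dominates a positive multiple of $e^{-C|t|}$ for some $C$. Thus $\int|g'''(t)|e^{-C|t|}\,dt<\infty$, and integrating three times gives Assumption \ref{as:kernel}.

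\emph{Data generating function.} Assumption \ref{as:target} is the moment condition on $f$ in \cite{source}. It is understood there to be uniform in $p$, since it is used to bound the limiting risk and to obtain $\|Pf(X)\|=O_p(\sqrt n)$. The further conditions on $\nabla f$ are needed here only to rewrite $\beta$ as $\E[\nabla f(x)]$.

\emph{Distance from the spectrum.} In \cite{source}, $z$ is at macroscopic distance from the eigenvalues of $X^TX/p$, and $m_z$ is taken to be bounded. The matrices $X^TX/p$ and $XX^T/p$ have the same nonzero eigenvalues. So \eqref{eq:gap} could fail only along a subsequence with $p<n$ and $z\to0$. If $c=1$, this is excluded by the classical fact that the smallest eigenvalue of $X^TX/p$ tends to zero. If $c<1$, the Stieltjes transform has a pole at $0$, where the risk formulas are undefined, and boundedness of $m_z$ keeps $z$ away from it. Indeed, for $\im z>0$ the imaginary part of $F(1/m)=cz$ gives $\frac1n\sum_j|m\mu_j/(1+m\mu_j)|^2<1$. By \eqref{eq:mp} and Cauchy--Schwarz,
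\[
|cz\,m|=\Big|1-\frac1n\sum_j\frac{m\mu_j}{1+m\mu_j}\Big|\ge1-\sqrt{p/n},
\]
and this inequality passes to real $z$ by continuity.

\end{document}
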